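# Importance Sampling with Unequal Support: A Proof by Indicator Substitution

Claude

*Autonomous unpublished manuscript*

## Abstract

When some samples cannot contribute to the expectation being estimated, importance sampling can be normalized by the number of samples that can. Thomas and Brunskill (2016) found the exact bias and variance of this estimator and of ordinary importance sampling, with and without conditioning on that number. In this paper we derive all of their formulas from one observation: inside the relevant expectations, a weighted sample may be exchanged for a constant multiple of an indicator. The exchange is justified by a single use of the product rule for independent random variables. We need neither the conditional distribution of the data set nor the law of total variance, and an inequality that was originally proved by induction comes out with no further work.

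## Introduction

Importance sampling (IS) estimates an expectation, $\theta$, under a *target distribution* from data drawn from a *sampling distribution*. Often only the samples in a known set, $C$, carry information about $\theta$. Thomas and Brunskill (2016) proposed *importance sampling with unequal support* (US), which averages over these samples alone. Their main result is a table of the exact means and variances of IS and US. It shows in particular that US is unbiased, with a variance that has no $\theta^2$ term, given that some sample lands in $C$. Their derivation takes nine theorems and three properties, including an $n$-fold integral and an induction.

The obstacle is that US divides by a random count that depends on the samples being averaged. The shortest earlier treatment of this obstacle that we know comes from post-stratification (Stephan, 1945; Holt and Smith, 1979; Miratrix et al., 2013). One shows that, given which samples lie in $C$, those samples are independent draws from a truncated distribution. One then averages over the membership patterns with a given count, and finally applies the laws of total expectation and total variance. Li et al. (2014, Propositions 1 and 2) use this kind of conditioning for bandits, and their calculations essentially contain the unconditional entries of the table. Nedelec et al. (2017) study general count-dependent weights.

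We replace these three steps with one, which we call *indicator substitution*. A sample contributes only when it lies in $C$, and in that case the count equals one plus the count of the other samples, which is independent of it. Shifting a count in this way is familiar from the Chen–Stein method (Chen, 1975), and exchanging variables with matching moments one at a time goes back to Lindeberg (1922). Neither these devices nor the formulas are new. Our contribution is the proof obtained by combining them.

## Problem Setting and Importance Sampling

Let $f$ and $g$ be the densities of the target and sampling distributions, let $h$ satisfy $\int f|h|<\infty$, and let $\theta:=\int fh$. Write $F$, $G$, and $H$ for the sets on which $f$, $g$, and $h$ are nonzero. Fix a measurable set $C$ with $F\cap H\subseteq C\subseteq G$ and $c:=\int_C g>0$. All probabilities refer to independent samples $X_1,X_2,\ldots$ with density $g$. For a sample size $n\ge1$, define

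$$W_i:=\frac{f(X_i)}{g(X_i)}h(X_i),\qquad I_i:=\mathbf 1_C(X_i),\qquad K:=\sum_{i=1}^n I_i.$$

The two estimators are

$$\mathrm{IS}:=\frac1n\sum_{i=1}^nW_i,\qquad \mathrm{US}:=\frac cK\sum_{i=1}^nW_i,$$

with $\mathrm{US}:=0$ when $K=0$. Since $W_i=0$ whenever $X_i\notin C$, we always have

$$\mathrm{IS}=\frac{K}{cn}\,\mathrm{US}.\tag{1}$$

So the estimators agree if $C=G$, or if $c$ is replaced by $K/n$. These are the two preliminary theorems of Thomas and Brunskill. Their main result uses three more quantities:

$$\rho:=\Pr(K>0)=1-(1-c)^n,\qquad m:=\mathbf E[K^{-1}\mid K>0],\qquad v:=\mathrm{Var}(W_1\mid X_1\in C).$$

## An Illustrative Example

Thomas and Brunskill motivate US by taking $g$ uniform on $[0,2]$, $f=h=\mathbf 1_{[0,1]}$, and $C=[0,1]$. Here $\theta=1$, $c=1/2$, and $W_i=(\theta/c)I_i$. Both estimators are therefore functions of the count alone:

$$\mathrm{IS}=\theta\,\frac{K}{cn},\qquad \mathrm{US}=\theta\,\mathbf 1_{\{K>0\}}.$$

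Their means and variances can be read off from those of a binomial and a Bernoulli variable. We will see that these two expressions give the correct means in *every* problem. They also give the correct second moments, apart from one term contributed by the squares $W_i^2$.

## Indicator Substitution

In general, $W_i$ vanishes when $X_i\notin C$, and $\mathbf E[W_i]=\int_G fh=\theta$. Its mean given $X_i\in C$ is thus $\mu:=\theta/c$, and so $\mathbf E[W_i^2]=c(\mu^2+v)$. Since $\mathbf E[I_i]=c$, we can write these facts as

$$\mathbf E[W_i]=\mathbf E[\mu I_i]\qquad\text{and, if } v<\infty,\qquad \mathbf E[W_i^2]=\mathbf E[(\mu^2+v)I_i].\tag{2}$$

Indicator substitution is the rule that these equalities survive when the variables inside the expectations are multiplied by a function of $K$ and by a function of the other samples (Property 1 in the supplemental document). To compute the first two moments of either estimator, we therefore expand, write $\mu I_i$ for $W_i$ and $(\mu^2+v)I_i$ for $W_i^2$, and add up the indicators.

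## Theoretical Analysis

Theorem 1 records the outcome of this computation for any normalization that depends on the count. Both theorems in this section are proved in the supplemental document. We call an event a *count event* if it is determined by $K$ and has positive probability.

**Theorem 1.** *Let $B$ be a real-valued function of $K$, let $T:=B\sum_{i=1}^nW_i$, and let $R:=BK/c$. For every count event $A$,*

$$\mathbf E[T\mid A]=\theta\,\mathbf E[R\mid A],$$

*and, if $v<\infty$,*

$$\mathrm{Var}(T\mid A)=\theta^2\,\mathrm{Var}(R\mid A)+v\,\mathbf E[B^2K\mid A].$$

Choosing $B$ and $A$ gives the main result of Thomas and Brunskill (their Table 1, Property 3, and criterion (3)).

**Theorem 2.** *Every entry of Table 1 holds, with all four variances infinite if $v=\infty$. The coefficient of $\theta^2$ in $\mathrm{Var}(\mathrm{IS}\mid K>0)$ is nonnegative. Consequently,*

$$c^2m\le\frac{c}{n\rho}\quad\Longrightarrow\quad \mathrm{Var}(\mathrm{US}\mid K>0)\le\mathrm{Var}(\mathrm{IS}\mid K>0).\tag{3}$$

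| | Mean † | Mean ‡ | Mean ⋆ | Variance † | Variance ‡ | Strongly consistent |
|---|---|---|---|---|---|---|
| IS | $\theta$ | $\frac{\theta}{\rho}$ | $\frac{\kappa}{cn}\theta$ | $\frac1n\left(cv+\theta^2\left(\frac1c-1\right)\right)$ | $\frac{cv}{n\rho}+\theta^2\frac{c\rho(n-1)+\rho-cn}{cn\rho^2}$ | Yes († and ‡) |
| US | $\rho\theta$ | $\theta$ | $\theta$ | $\rho c^2vm+\theta^2\rho(1-\rho)$ | $c^2vm$ | Yes († and ‡) |

Table 1: Properties of IS and US with no conditioning (†), given $K>0$ (‡), and given $K=\kappa$ (⋆), where $\kappa\ge1$ and $\Pr(K=\kappa)>0$.

Theorem 1 explains the form of the table. Each coefficient of $\theta^2$ is a variance of $R$, so its sign needs no separate argument. For US, $R$ equals one as soon as $K>0$, which removes both the bias and the $\theta^2$ term.

The original argument for the last column appeals to the biases and variances tending to zero. By itself this gives convergence in mean square rather than almost surely. We use (1) and the strong law of large numbers instead, which also covers $v=\infty$.

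### Application to Illustrative Example

As a check with $v>0$, take $n=2$ in the example, and let $h$ equal $\theta-1$ on $[0,1/2)$ and $\theta+1$ on $[1/2,1]$. Then $v=4$, $\rho=3/4$, and $m=5/6$, so Table 1 gives $\mathrm{Var}(\mathrm{US}\mid K>0)=5/6$.

Directly, US is symmetric about $\theta$ given $K>0$. It misses $\theta$ by exactly one if a single sample is in $C$ (probability $1/2$) or if both are in the same half of $C$ (probability $1/8$). In the remaining case with $K>0$ it is exact. Its conditional variance is therefore $(5/8)/(3/4)=5/6$.

## Conclusion

One substitution rule yields all ten moment formulas for IS and US, together with the inequality used to compare the estimators. Relative to the original proof, it removes the multiple integral, the induction, and the separate derivation of each entry. The post-stratification argument is already much shorter than the original, so our saving over it is smaller. The last step, inserting the moments of the count, is the same, but we reach it without identifying a conditional joint distribution or decomposing a variance. Conditioning remains the natural tool for questions beyond the table, such as confidence bounds.

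# Supplemental Document

We first justify the substitution rule and then prove the two theorems. Throughout, $A$ is a count event and $\mathbf E_A[\,\cdot\,]:=\mathbf E[\,\cdot\mid A]$. Real-valued functions of $K$ are bounded, because $K$ takes finitely many values.

**Property 1.** *Let $U$ be an integrable function of $X_i$ that vanishes when $X_i\notin C$, let $V$ be an integrable function of the other samples, and let $\varphi:\{0,\ldots,n\}\to\mathbb R$. Then $\mathbf E_A[UV\varphi(K)]$ depends on $U$ only through $\mathbf E[U]$.*

*Proof.* Write $\psi(K):=\varphi(K)\mathbf 1_A/\Pr(A)$ and $K_i:=1+\sum_{j\ne i}I_j$. Then

$$\mathbf E_A[UV\varphi(K)]=\mathbf E[UV\psi(K)]\overset{(a)}{=}\mathbf E[UV\psi(K_i)]\overset{(b)}{=}\mathbf E[U]\,\mathbf E[V\psi(K_i)],$$

where **(a)** holds because $K=K_i$ whenever $U\neq0$, and **(b)** holds because $V\psi(K_i)$ is independent of $X_i$. ∎

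We now prove Theorem 1, the formulas for the mean and variance of $T=B\sum_iW_i$.

*Proof.* Note that $\mu BK=\theta R$. For the first moment,

$$\mathbf E_A[T]=\sum_i\mathbf E_A[W_iB]\overset{(a)}{=}\sum_i\mathbf E_A[\mu I_iB]=\theta\,\mathbf E_A[R],$$

where **(a)** comes from (2) and Property 1 with $V=1$. If $v<\infty$, then

$$\begin{aligned}
\mathbf E_A[T^2]&=\sum_{i,j}\mathbf E_A[W_iW_jB^2]\\
&\overset{(b)}{=}\sum_{i,j}\mathbf E_A[\mu^2I_iI_jB^2]+\sum_i\mathbf E_A[vI_iB^2]\\
&=\theta^2\,\mathbf E_A[R^2]+v\,\mathbf E_A[B^2K],
\end{aligned}$$

where **(b)** also comes from (2) and Property 1. For $i\ne j$ we substitute $\mu I_i$ for $W_i$ (with $V=W_j$) and then $\mu I_j$ for $W_j$ (with $V=\mu I_i$). For $i=j$ we substitute $(\mu^2+v)I_i=\mu^2I_i^2+vI_i$ for $W_i^2$ (with $V=1$). Subtracting $\mathbf E_A[T]^2$ gives the variance. ∎

Finally we prove Theorem 2, which consists of Table 1 and the comparison (3).

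*Proof.* The count $K$ is binomial, with mean $cn$ and variance $cn(1-c)$. The quantities in Theorem 1 are therefore:

| | $B$ | $R$ | $\mathbf E[R]$ | $\mathbf E[R^2]$ | $\mathbf E[B^2K]$ |
|---|---|---|---|---|---|
| IS | $\frac1n$ | $\frac K{cn}$ | $1$ | $1+\frac{1-c}{cn}$ | $\frac cn$ |
| US | $\frac cK$ ($0$ if $K=0$) | $\mathbf 1_{\{K>0\}}$ | $\rho$ | $\rho$ | $\rho c^2m$ |

These values give the † entries. Given $K=\kappa$, $R$ is the constant $\kappa/(cn)$ for IS and $1$ for US, which gives the ⋆ entries. Since $R$ and $B^2K$ vanish when $K=0$, conditioning on $K>0$ divides the last three columns by $\rho$. This gives the ‡ entries, in which the coefficient of $\theta^2$ is zero for US and, for IS, is

$$\mathrm{Var}(R\mid K>0)=\frac{cn+1-c}{cn\rho}-\frac1{\rho^2}=\frac{c\rho(n-1)+\rho-cn}{cn\rho^2}.$$

Being a variance, this coefficient is nonnegative, and (3) follows.

Only the variances used $v<\infty$. If $v=\infty$, then $\mathbf E[I_1(W_1+s)^2]=\infty$ for every real $s$. Integrating over $X_2,\ldots,X_n\in C$ gives $\mathbf E[\mathbf 1_{\{K=n\}}(\sum_iW_i)^2]=\infty$. On $\{K=n\}$ each estimator is a positive constant times $\sum_iW_i$, so all four variances are infinite, and (3) is trivial.

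For consistency we use the strong law of large numbers: averages of independent, identically distributed, integrable random variables converge almost surely to their mean. Thus $\mathrm{IS}\to\theta$ and $K/(cn)\to1$ almost surely as $n\to\infty$, and so $\mathrm{US}\to\theta$ almost surely by (1). An almost sure event remains almost sure given any event of positive probability, so both limits also hold given that $K>0$ at any chosen sample size. ∎
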